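# Time Versus Samples in Learning Boltzmann Prescription Policies with Look-Ahead Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sparse Boltzmann policy with known features can be learned efficiently from a number of demonstrations logarithmic in the number of features. We ask what survives when the policy features are one-step expectations under an unknown Boltzmann transition law, as in the experiment of Zhu, Xu and Paschalidis. Suppose the transition law has $N$ features, and the transition and policy parameters have $\ell_1$ norms at most $B$ and $\beta$. For every $L\ge\log(B\beta H/\varepsilon)$, where $H$ is the number of actions, we learn the policy to Kullback-Leibler error $\varepsilon$ from $e^{O(L)}$ samples, times a logarithm of the number of features. The running time depends on $N$ as $N^{O(1+B^2/L)}$. For constant $H$ and small constant $\varepsilon$, we prove that this exponent is optimal up to a constant factor among statistical query algorithms as $N\to\infty$, provided $L$ is at most a small multiple of $\min\{B,\beta\}$ and a state may have $e^{\Omega(L)}$ successors. For $q$-sparse transition parameters with $q\ge512L$, the optimal exponent has order $\min\{q,B^2/L\}$. The lower bound comes from a slowly mixing treatment model with one drug.**

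## I. Introduction

A physician chooses a drug by considering what it will do to the patient. Zhu, Xu and Paschalidis [1] build this into their model of prescription data. They describe disease progression by a Markov Decision Process (MDP) with Boltzmann transition probabilities, and the physician by a Boltzmann policy. In their experiment, the policy features of a state-action pair are expectations of known functions of the next state.

The theorems of [1] treat the policy features as given. Two separate $\ell_1$-constrained logistic regressions then recover the dynamics and the policy, from a sample that is logarithmic in the number of features and polynomial in everything else. Look-ahead features, however, depend on the unknown dynamics. Their values at a drug that the physician avoids explain why it is avoided, and the records contain almost no outcomes of that drug in that state. This paper examines how far the guarantees of [1] extend to this setting, and at what computational price.

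### A. Related work

The known-feature bounds are in [1], [2]. Estimating the dynamics first and the agent's preferences second goes back at least to Rust [3]. Herman et al. [4] instead optimize a joint likelihood, which is not concave in general. Subtracting a penalty for model error is standard in offline reinforcement learning [5]. The closest algorithm to ours is that of Zeng et al. [6], who fit demonstrations in a penalized model. Their penalty is specified in advance, and their sample bound grows with the number of visited state-action pairs. We learn the penalty from the actions and compete with the true policy.

We also use Maurey's sparsification argument [7] and the Frank-Wolfe method with approximate gradients [8], [9]. Enumerating small sets of coordinates to trade time for samples is familiar from sparse principal component analysis [10].

Our lower bound is in the statistical query model [11]. It uses the pairwise correlation method of [12] and moment matching on a hidden direction, as in [13]. The hard instance is a multiple-instance problem [14], and taking products of moment-matched distributions is an idea from threshold degree lower bounds [15]. Related hardness results concern intersections of halfspaces [16], [17] and agnostic attribute-efficient learning [18]. To our knowledge, none of them gives the trade-off below, or treats a well-specified model whose transitions are observed.

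### B. Contributions

Theorem 4 gives an algorithm for each sample budget $e^{O(L)}\log N$. It guesses $\lceil B^2/L\rceil$ coordinates of the transition parameter and then solves a convex problem. Neither the exponent of $N$ nor the sample size depends on the number of successors of a state or on a mixing time.

Theorem 5 gives a statistical query lower bound with an exponent of the same order. It applies when $L\le\min\{B,\beta\}/33$ and states may have $e^{\gamma L}$ successors, for any fixed $\gamma>0$ and large $L$. In particular, it covers budgets that are polynomial in all parameters of [1], including the number of successors. With such budgets, the number of queries can be forced to be $N^{\Omega(q)}$, the order of a search over supports. With known features it is linear in the number of features.

Sec. II fixes notation and Sec. III states the problem and the algorithm. Sec. IV presents the results and analyzes the algorithm. Sec. V constructs the example that proves the lower bound, and Sec. VI concludes.

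## II. Notation and Preliminaries

A prime denotes transpose, $[N]=\{1,\dots,N\}$, and logarithms are natural. We write $D(\cdot\|\cdot)$ for the Kullback-Leibler (KL) divergence.

An MDP has a finite state set $\mathscr X$ and $H\ge2$ actions. State $x$ has a known set $\mathscr N_x$ of successors, and $M=\max_x|\mathscr N_x|$. Given known features $\psi(x,a,y)\in[0,1]^N$ and $f(y)\in[0,1]^n$, let

$$\mathbf P_\xi(y|x,a)=\frac{\exp\{\xi'\psi(x,a,y)\}}{\sum_{z\in\mathscr N_x}\exp\{\xi'\psi(x,a,z)\}},\qquad y\in\mathscr N_x,\tag{1}$$

$$\phi_\xi(x,a)=\sum_y\mathbf P_\xi(y|x,a)f(y),\qquad \mu_{\xi,\theta}(a|x)\propto\exp\{\theta'\phi_\xi(x,a)\}.\tag{2}$$

The features in (2) have the form used in [1, Sec. V-A].

The targets satisfy $\|\xi^*\|_1\le B$ and $\|\theta^*\|_1\le\beta$, where $B,\beta\ge2$. The vector $\xi^*$ has at most $q$ nonzero entries, and $q=\infty$ is allowed. Put $\mu^*=\mu_{\xi^*,\theta^*}$. Let $\pi$ be the stationary distribution of the target chain, assumed unique, and let $\eta(x,a)=\pi(x)\mu^*(a|x)$.

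## III. Problem Formulation

As in [1], the data are independent triples $(x,a,y)$ with law $\eta(x,a)\mathbf P_{\xi^*}(y|x,a)$. The learner may return any policy $\hat\mu$. Its loss is the quantity bounded in [1, Theorem 1]:

$$\mathscr L(\hat\mu)=\sum_x\pi(x)\,D\big(\mu^*(\cdot|x)\,\|\,\hat\mu(\cdot|x)\big).$$

*Definition 1 ([11]):* A statistical query of tolerance $\tau$ is a function $g(x,a,y)\in[-1,1]$. It is answered by a number within $\tau$ of the expectation of $g$. A statistical query (SQ) learner sees the data only through such answers, and must work for all admissible answers.

A batch of $Q$ queries can be answered with probability $1-\delta$ from $O(\tau^{-2}\log(2Q/\delta))$ samples. Thus the tolerance measures sample size, and the number of queries measures time.

Fix $\varepsilon\in(0,1/2]$ and $L\ge\log(B\beta H/\varepsilon)$, and set $W=e^L$. Note that $W\ge8B\ge16$. The algorithm uses a set $\mathscr T$ of rough guesses for $\xi^*$, called *anchors*. It is the smallest applicable set among the following:

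1. all averages of $\lceil B^2/L\rceil$ vectors from $\{0,\pm B\mathbf e_1,\dots,\pm B\mathbf e_N\}$, where the $\mathbf e_i$ are the coordinate vectors;
2. if $q<\infty$, all $q$-sparse vectors with entries in $q^{-1}\mathbb Z\cap[-B,B]$;
3. if $L\ge\min\{B,\beta\}$, the set $\{0\}$.

For an anchor $\tilde\xi$ and an estimate $\hat\xi$, define the $N\times N$ matrix

$$\Gamma(x,a)=\mathbb E\big[(\psi(x,a,Y)-\psi(x,a,Z))(\psi(x,a,Y)-\psi(x,a,Z))'\big],\tag{3}$$

where $Y\sim\mathbf P_{\tilde\xi}(\cdot|x,a)$ and $Z\sim\mathbf P_{\hat\xi}(\cdot|x,a)$ are independent. Its entries are computable and lie in $[-1,1]$.

---

**Algorithm 1** Policy estimation with a learned penalty.

**Dynamics:** Find $\hat\xi$ with $\|\hat\xi\|_1\le B$ whose expected transition log-loss is within $W^{-12}$ of the minimum.

**Training:** For each $\tilde\xi\in\mathscr T$, consider the Boltzmann policies whose $n+N^2$ features are the entries of $\phi_{\hat\xi}$ and $\Gamma$, with parameters of $\ell_1$ norm at most $W^4$. Find one whose expected log-loss is within $\varepsilon/4$ of the minimum.

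**Validation:** Estimate the expected log-loss of each of these policies to within $\varepsilon/8$. Return the one with the smallest estimate.

---

## IV. Main Results

We first analyze Algorithm 1 and then state the lower bound. The first lemma is standard [8], [9]. We include its proof to fix the constants.

*Lemma 1:* Consider a conditional Boltzmann model with $p$ features in $[-1,1]$ and any data distribution. Its expected log-loss $F$ can be minimized to within $\alpha$ over the $\ell_1$ ball of radius $\rho$ in $\lceil16\rho^2/\alpha\rceil$ rounds, each consisting of $p$ queries of tolerance $\alpha/(8\rho)$.

*Proof:* Each partial derivative of $F$ is the expectation of a known function with values in $[-2,2]$. One round therefore gives the gradient with entrywise error $\alpha/(4\rho)$. Also $0\le v'\nabla^2F\,v\le\|v\|_1^2$ for every $v$.

Start at the origin. In round $t\ge0$, move a fraction $\sigma_t=2/(t+2)$ of the way to a vertex of the ball that minimizes the estimated linearization. If $e_t$ is the suboptimality minus $\alpha/2$, then $e_{t+1}\le(1-\sigma_t)e_t+2\rho^2\sigma_t^2$. Induction gives $e_t\le8\rho^2/(t+2)$ for $t\ge1$. ∎

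*Definition 2:* At a pair $(x,a)$, let $p,\hat p,\tilde p$ be the next-state distributions under $\xi^*,\hat\xi,\tilde\xi$. Put

$$\chi_1=\sum_y\frac{p(y)^2}{\tilde p(y)},\qquad\chi_2=\sum_y\frac{\tilde p(y)^2}{p(y)},\qquad G=(\xi^*-\hat\xi)'\,\Gamma\,(\xi^*-\hat\xi).$$

The learner cannot compute $G$. But $G$ is a linear combination of the entries of $\Gamma$, with coefficients that do not depend on $(x,a)$ and have $\ell_1$ norm at most $4B^2$. The next lemma shows that it is a suitable penalty.

*Lemma 2:* At every pair $(x,a)$, with $D=D(p\|\hat p)$,

$$\|p-\hat p\|_1\le\sqrt{\chi_1G},\qquad G\le B^2\big(5\sqrt{\chi_2D}+3D+6\sqrt D\big).\tag{4}$$

*Proof:* Let $\ell=\log(p/\hat p)$. Then

$$\ell(y)-\ell(z)=(\xi^*-\hat\xi)'(\psi(x,a,y)-\psi(x,a,z)).$$

Hence $G=\sum_{y,z}\tilde p(y)\hat p(z)(\ell(y)-\ell(z))^2$. The oscillation of $\ell$ is at most $2B$, and $\min\ell\le0\le\max\ell$, so $|\ell|\le2B$.

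For positive $u,v$ we have $|u-v|\le\frac12(u+v)|\log(u/v)|$. Together with the symmetry in $y$ and $z$, this gives

$$\|p-\hat p\|_1\le\sum_{y,z}|p(y)\hat p(z)-\hat p(y)p(z)|\le\sum_{y,z}p(y)\hat p(z)|\ell(y)-\ell(z)|.$$

The Cauchy-Schwarz inequality bounds the last sum by $\sqrt{\chi_1G}$.

Next, $D=\sum p\,(\ell-1+e^{-\ell})$ and $t-1+e^{-t}\ge t^2/(2+|t|)$ for all real $t$. Thus $\sum p\,\ell^2\le3BD$. The Cauchy-Schwarz and Pinsker inequalities now give

$$\sum\tilde p\,\ell^2\le\Big(\chi_2\sum p\,\ell^4\Big)^{1/2}\le\sqrt{12B^3\chi_2D},\qquad\sum\hat p\,\ell^2\le3BD+2B^2\sqrt{2D}.$$

The second bound in (4) follows from $G\le2\sum\tilde p\,\ell^2+2\sum\hat p\,\ell^2$ and $B\ge2$. ∎

An anchor need not be accurate. It is enough that $\chi_1$ and $\chi_2$ are polynomial in $W$, and this is the source of the exponent $B^2/L$.

*Lemma 3:* Suppose $\mathscr T$ is of type 1 or 2, or $\mathscr T=\{0\}$ and $L\ge B$. Then there is a random anchor $\tilde\xi\in\mathscr T$ such that $\mathbb E\chi_1\le W$ and $\mathbb E\chi_2\le W^2$ at every pair $(x,a)$.

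*Proof:* If $\|\tilde\xi-\xi^*\|_1\le L$, then $\tilde p/p\in[1/W,W]$ and both bounds hold. This covers the zero anchor. It also covers type 2, where we round $\xi^*$ toward zero.

For type 1, let $\tilde\xi$ be the average of $k_0=\lceil B^2/L\rceil$ independent vectors. Each equals $B\,\mathrm{sign}(\xi_i^*)\mathbf e_i$ with probability $|\xi_i^*|/B$, and equals zero with the remaining probability. Put $v(y)=(\tilde\xi-\xi^*)'\psi(x,a,y)$. Hoeffding's lemma gives

$$\mathbb E\,e^{s(v(y)-v(z))}\le e^{s^2B^2/(2k_0)}\le W^{s^2/2}.$$

We have $p(y)/\tilde p(y)=\sum_zp(z)e^{v(z)-v(y)}$. Using also the convexity of $t\mapsto t^{-2}$,

$$\chi_1=\sum_{y,z}p(y)p(z)e^{v(z)-v(y)},\qquad\chi_2\le\sum_{y,z}p(y)p(z)e^{2(v(y)-v(z))}.$$

Taking expectations completes the proof. ∎

*Theorem 4:* Let $\varepsilon\in(0,1/2]$ and $L\ge\log(B\beta H/\varepsilon)$. Algorithm 1 returns a policy with $\mathscr L(\hat\mu)\le\varepsilon$ using $e^{O(L)}(N^2+n)|\mathscr T|$ queries of tolerance $e^{-13L}$. Here

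$$|\mathscr T|\le\min\big\{(2N+1)^{\lceil B^2/L\rceil},\ (N(2qB+1))^q\big\},$$

and $|\mathscr T|=1$ if $L\ge\min\{B,\beta\}$.

For $\delta\in(0,1)$, the algorithm can be run with success probability $1-\delta$ on $e^{O(L)}\log(2Nn/\delta)$ samples. It then takes $|\mathscr T|\cdot\mathrm{poly}(N,n,M,e^L,\log(2/\delta))$ arithmetic operations and feature evaluations.

*Proof:* The first step guarantees

$$\mathbb E_\eta D(p\|\hat p)\le W^{-12},\qquad\text{and hence}\qquad\mathbb E_\eta\|p-\hat p\|_1\le\sqrt2\,W^{-6}.\tag{5}$$

Fix such a $\hat\xi$. We show that, for some anchor, the training class contains a policy $\bar\mu$ with $\mathscr L(\bar\mu)\le\varepsilon/2$. Expected log-loss and $\mathscr L$ differ by a constant, so training and validation then add at most $\varepsilon/4$ each.

Let $V=\theta^{*\prime}\phi_{\xi^*}$ and $\hat V=\theta^{*\prime}\phi_{\hat\xi}$, so that $|V-\hat V|\le\beta\|p-\hat p\|_1$. For any policy $\bar\mu\propto e^{\bar V}$, at each state,

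$$D(\mu^*\|\bar\mu)=\sum_a\mu^*(V-\bar V)+\log\sum_a\mu^*e^{\bar V-V}\le\sum_a\mu^*(V-\bar V)+\max_a(\bar V-V).\tag{6}$$

Underestimation thus matters only on the actions the physician takes.

Suppose first that Lemma 3 applies. Take its random anchor, and set

$$\bar V=\hat V-\tfrac12\beta W^2G.$$

The choice of $L$ gives $\beta B^2\le\varepsilon W^2/16$. The parameter of $\bar\mu$ therefore has $\ell_1$ norm at most $\beta+2\beta B^2W^2\le W^4$. By (4), $\|p-\hat p\|_1\le\frac12(W^{-2}\chi_1+W^2G)$. Hence

$$\bar V-V\le\tfrac12\beta W^{-2}\chi_1,\qquad V-\bar V\le\beta\|p-\hat p\|_1+\tfrac12\beta W^2G.$$

Average over the anchor and over $\eta$. By (4), (5), Lemma 3 and the Cauchy-Schwarz inequality,

$$\mathbb E\,\mathbb E_\eta G\le B^2(5W+9)W^{-6}\le6B^2W^{-5}.$$

Bounding the maximum in (6) by $\frac12\beta W^{-2}\sum_a\chi_1(x,a)$ yields

$$\mathbb E\,\mathscr L(\bar\mu)\le\sqrt2\,\beta W^{-6}+3\beta B^2W^{-3}+\frac{\beta H}{2W}\le\frac\varepsilon8+\frac\varepsilon8+\frac\varepsilon4.$$

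Some anchor does at least as well as this average.

In the remaining case $L\ge\beta$, so $\mu^*(a|x)\ge1/(HW)$ everywhere. Take $\bar V=\hat V$. Then (5) and (6) give $\mathscr L(\bar\mu)\le\sqrt2\,\beta(1+HW)W^{-6}\le\varepsilon/2$.

It remains to count resources. By Lemma 1, the first two steps take $e^{O(L)}$ rounds, with tolerances $W^{-12}/(8B)$ and $\varepsilon/(32W^4)$. Each candidate has log-loss in $[0,3W^4]$, so validation needs tolerance $\varepsilon/(24W^4)$. All three tolerances are at least $W^{-13}$.

To use samples, process all anchors in parallel and draw a fresh batch for each round. The stated bounds follow because $\log|\mathscr T|\le W^2\log(2N+1)$. ∎

The proof of the regret bound in [1, Theorem 5] uses the estimates only through their averaged KL divergences. That bound therefore carries over to $(\mathbf P_{\hat\xi},\hat\mu)$.

We now turn to the converse, which is proved in Sec. V.

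*Theorem 5:* For every $\gamma\in(0,1]$ there are constants $L_\gamma,c_\gamma>0$ with the following property. Let $L\ge L_\gamma$ and $\beta\ge12L$. Let $k,N$ be integers with

$$512L\le k\le\frac{B^2}{2L},\qquad N\ge2k^2.$$

There are known features with $H=2$, $n=1$ and $M\le e^{\gamma L}$, and a family of targets in which $\theta^*=\beta$ and $\xi^*$ has $k$ nonzero entries, each equal to $B/k$. Suppose an SQ learner with tolerance $e^{-L}$ makes at most $Q$ queries and, for every target in the family, achieves $\mathscr L(\hat\mu)\le1/5$ with probability at least $1/2$. Then

$$Q+1\ge\frac14\,e^{-513LM}\Big(\frac N{2k}\Big)^{c_\gamma k}.\tag{7}$$

The same bound holds if the learner need only come within $1/10$ of the average reward of $\mu^*$ in the true MDP, for a known reward in $[0,1]$.

*Definition 3:* Fix $B,\beta,q,M,L$. Let $Q(N)$ be the least number of queries of tolerance $e^{-L}$ needed to achieve $\mathscr L\le1/5$, with probability at least $1/2$, on all two-action instances that obey these bounds and have $n\le N$. The *query exponent* is

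$$E=\limsup_{N\to\infty}\frac{\log Q(N)}{\log N}.$$

*Corollary 6:* Let $\gamma\in(0,1]$ and $L\ge\max\{L_\gamma,13\log(10B\beta)\}$. If $L\le\min\{B,\beta\}/33$, $M\ge e^{\gamma L}$ and $q\ge512L$, then

$$\frac{c_\gamma}3\min\Big\{q,\frac{B^2}L\Big\}\le E\le14\min\Big\{q,\frac{B^2}L\Big\}.$$

If instead $L\ge13\min\{B,\beta\}$, then $E\le2$ for all $M$ and $q$.

*Proof:* Theorem 4, with $L/13$ in place of $L$ and $\varepsilon=1/5$, gives $E\le2+\min\{q,\lceil13B^2/L\rceil\}$. In the last case it gives $E\le2$. For the lower bound, apply Theorem 5 with $k=\lfloor\min\{q,B^2/(2L)\}\rfloor$. ∎

Without a sparsity bound, the corollary says that the product of the query exponent and $\log(1/\tau)$ has order $B^2$ throughout the first range. At the end of that range the exponent is still $\Omega_\gamma(B)$. A further constant-factor increase in $L$ reduces it to at most $2$.

To compare with [1], take $B=\beta=M$ large and tolerance $B^{-A}$, for any fixed $A\ge27$. With $\gamma=1/A$, we obtain $E=\Theta_A(B^2/\log B)$ for $q=\infty$, and $E=\Theta_A(q)$ for $q=B$. In the latter case the nonzero entries of $\xi^*$ in the hard instance equal one. When the policy features are known, Lemma 1 gives $E\le1$ at polynomial tolerance.

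## V. A Treatment Example Attaining the Trade-off

### A. Background Settings

A patient has a profile $z\in\{\pm1\}^{J\times N}$, with one row for each of $J$ possible adverse events. A hidden set $S\subset[N]$ of size $k$ determines the risk scores

$$s_j(z)=\frac1k\sum_{i\in S}z_{ji}.$$

The physician will withhold the drug when some score is high. We need two patient populations that differ in this respect but are hard to tell apart.

Take the parameters of Theorem 5, and set

$$\lambda=e^{-3L},\qquad b=\sqrt{512L/k}\le1,\qquad J_0=e^{\gamma L/2},\qquad J=\lceil6LJ_0\rceil.$$

Throughout, $L_\gamma$ is large enough for the stated numerical inequalities. In particular, $J+1\le e^{\gamma L}\le e^L$. Let $U$ be the uniform law on profiles.

*Lemma 7:* There are a constant $c_\gamma>0$, a family $\mathscr F$ of at least $(N/2k)^{c_\gamma k}$ sets of size $k$, and laws $U_S$ on profiles for $S\in\mathscr F$, such that:

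1. $U(\max_js_j>b/4)\le\lambda$ and $U_S(\max_js_j<3b/4)\le\lambda$.
2. For every function $\varphi$ from profiles to $[-1,1]$, all but at most $2e^{513L(J+1)}$ sets $S\in\mathscr F$ satisfy
$$|\mathbb E_{U_S}\varphi-\mathbb E_U\varphi|\le e^{-L}+5\lambda.$$

*Proof:* In this proof, densities, norms and inner products refer to uniform measure.

*Step 1: a signed perturbation of one row.* For a row $\zeta\in\{\pm1\}^N$ with score $s$, let $\Lambda_t(\zeta)=\prod_{i\in S}(1+t\zeta_i)$. This is the density under which the coordinates in $S$ have mean $t$. Put

$$\varrho=\frac{512}\gamma,\qquad C_\gamma=\frac{8\log(2e\varrho)}\gamma,\qquad d=\Big\lfloor\frac{2L}{C_\gamma}\Big\rfloor\ge\frac L{C_\gamma}.$$

Take the nodes $t_u=ub/(\varrho d)$ for $u=0,\dots,d$. Let $w_u$ be the Lagrange weights with $\sum_uw_ut_u^r=b^r$ for $0\le r\le d$. They satisfy

$$\sum_u|w_u|\le\sum_u\frac{(\varrho d)^d}{u!\,(d-u)!}\le(2e\varrho)^d\le\sqrt{J_0}.$$

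Define $\Xi=\sum_uw_u\Lambda_{t_u}$ and $h_S=(\Lambda_b-\Xi)/J_0$. Expanding the products gives

$$h_S=\sum_{I\subset S}m_{|I|}\prod_{i\in I}\zeta_i,\qquad m_r=0\ \text{ for } r\le d,\qquad|m_r|\le b^r.\tag{8}$$

*Step 2: a nearby probability density.* Where $s\le b/4$, we have

$$\Lambda_{t_u}\le e^{t_uks}\le e^{kb^2/(4\varrho)}=\sqrt{J_0},$$

so $|\Xi|\le J_0$ there. Consequently

$$g_S=(1-\Xi/J_0)\,\mathbf 1\{s\le b/4\}+\Lambda_b/J_0$$

is nonnegative. For $0\le t\le b/8$, Hoeffding's inequality bounds the probability of $s>b/4$ under $\Lambda_t$ by $e^{-kb^2/128}=e^{-4L}$. Therefore $\|g_S-(1+h_S)\|_1\le2e^{-4L}$. Since $1+h_S$ has mean one, the normalized density $\bar g_S$ is within $4e^{-4L}$ of $1+h_S$ in this norm.

Let $U_S$ have independent rows with density $\bar g_S$, and let $F_S(z)=\prod_j(1+h_S(z_j))$. Then

$$\|dU_S/dU-F_S\|_1\le(1+4e^{-4L})^J-1\le5\lambda.\tag{9}$$

Under $U$, some score exceeds $b/4$ with probability at most $Je^{-kb^2/32}\le\lambda$. Under $\Lambda_b$, a score is below $3b/4$ with probability at most $e^{-kb^2/32}$. Thus each row under $U_S$ has score at least $3b/4$ with probability at least $1/(2J_0)$. No row does so with probability at most $e^{-J/(2J_0)}\le\lambda$. This proves part 1.

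*Step 3: correlations.* Set $c_\gamma=e^{-4C_\gamma}/(512eC_\gamma)$. Choose a prime $p\in[N/2k,N/k]$, so that $p\ge k$, and embed $[k]\times\mathbb F_p$ in $[N]$. Let $\mathscr F$ consist of the graphs, over $k$ fixed points of $\mathbb F_p$, of the polynomials of degree at most $c_\gamma k$. This family has the required size, and distinct members share at most $c_\gamma k$ elements.

For distinct $S,S'\in\mathscr F$, (8) gives

$$0\le\langle h_S,h_{S'}\rangle\le\sum_{r>d}\Big(\frac{ec_\gamma kb^2}r\Big)^r\le\sum_{r>d}e^{-4C_\gamma r}\le e^{-4L}.$$

It also gives $\|h_S\|_2^2\le(1+b^2)^k\le e^{512L}$. By independence of the rows,

$$\langle F_S-1,F_{S'}-1\rangle=(1+\langle h_S,h_{S'}\rangle)^J-1.$$

This lies in $[0,2\lambda]$ for $S\ne S'$, and is at most $e^{513LJ}$ for $S=S'$.

Suppose that $\nu$ members of $\mathscr F$ satisfy $|\langle\varphi,F_S-1\rangle|>e^{-L}$. Sum the functions $F_S-1$ with the corresponding signs and apply the Cauchy-Schwarz inequality. This yields

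$$\nu^2e^{-2L}\le\nu e^{513LJ}+2\lambda\nu^2.$$

Since $2\lambda\le e^{-2L}/2$, we get $\nu\le2e^{513L(J+1)}$. Together with (9), this proves part 2. ∎

We next realize these populations in an MDP of the form (1)–(2). For $S\in\mathscr F$, set

$$\xi_i^*=(B/k)\,\mathbf 1\{i\in S\},\qquad\theta^*=\beta.$$

The states and features below do not depend on $S$. Unspecified features are zero, and the action matters only at visits.

**Enrollment.** From an entry state, the chain either stays put or moves to the root of a binary tree. The tree records a sequence of coin tosses. First come $r$ tosses for each $i\in[N]$, with $\psi_i=1$ on heads. Heads has probability $1/2$ for $i\notin S$, and $1/(1+e^{-B/k})$ for $i\in S$. Then come $r$ fair tosses.

For large $r$, the first group identifies $S$ with probability at least $1-\lambda/2$. The second group can simulate any prescribed law on pairs $(c,z)$, with $c\in\{0,1\}$, to total variation error $\lambda/2$. We can therefore label the leaves by such pairs, in one way for all $S$, so that the label reached is within total variation $\lambda$ of the following law:

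$$c\text{ is a fair bit},\qquad z\sim U\text{ if }c=0,\qquad z\sim U_S\text{ if }c=1.\tag{10}$$

The bit $c$ indicates a contraindication. A leaf leads to the visit state $(z,1)$, which does not record $c$. Only profiles that label some leaf are included in the state space.

**Visits.** A visit state $(z,t)$, with $t\in[T]$, has successors $(z,t,o)$ for $o\in\{0,1,\dots,J\}$. Outcome $0$ is recovery, and outcome $j\ge1$ is the $j$th adverse event. Table I gives the features. From $(z,t,o)$ the chain moves to $(z,t+1)$, or to the entry state if $t=T$. The single policy feature $f$ is the indicator of a recovery state, and the reward also equals $f$.

TABLE I. The feature $\psi_i$ at a visit.

| | recovery | adverse event $j$ |
|---|---|---|
| $a=0$ (no drug) | $(\log J)/B$ | $0$ |
| $a=1$ (drug) | $(2+b)/4$ | $(1+z_{ji})/2$ |

All features lie in $[0,1]$, and $M=J+1$. The chain is irreducible and aperiodic under every policy.

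Choose $T$ so large that the entry and enrollment states have stationary mass $\omega\le\lambda$. This mass depends neither on $S$ nor on the policy. The visit states have mass $(1-\omega)/2$. On them, $t$ is uniform and $z$ has the law produced by enrollment.

### B. Learning Performance

*Proof of Theorem 5:* We first describe a visit. Without the drug, recovery has probability $1/2$ and each adverse event has probability $1/(2J)$. With the drug, the log-odds of event $j$ against recovery are

$$\frac B2\Big(s_j(z)-\frac b2\Big).$$

The assumption $k\le B^2/(2L)$ gives $Bb/8\ge4L$.

Call $(c,z)$ *typical* if $c=0$ and all scores are at most $b/4$, or if $c=1$ and some score is at least $3b/4$. By Lemma 7, a pair drawn from (10) is typical with probability at least $1-\lambda$.

For a typical pair with $c=0$, the drug gives recovery with probability at least $1-Je^{-4L}\ge1-\lambda$. For a typical pair with $c=1$, it does so with probability at most $\lambda$. In both cases (2) selects $a=1-c$, except with probability at most $e^{-\beta(1/2-\lambda)}\le\lambda$.

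It follows that the record $(z,a,o)$ of a visit is within total variation $4\lambda$ of this *ideal record*:

- with probability $1/2$, draw $z\sim U$ and set $a=1$, $o=0$;
- otherwise, draw $z\sim U_S$, set $a=0$, and draw $o$ from the no-drug law.

The four errors come from enrollment, atypical pairs, the physician's randomization, and adverse events when $c=0$. Define the *reference record* by replacing $U_S$ with $U$. Its law does not depend on $S$.

Outside enrollment and entry, a data triple is a fixed randomized function of one record. Indeed, choose $t$ uniformly. Then, with equal probabilities, report the transition out of $(z,t)$, or the transition out of $(z,t,o)$ with a uniform action. Applying this map to the ideal record gives a law within total variation $5\lambda$ of the data law.

For a query $g$, let $g_0$ be its expectation when the map is applied to the reference record. Let $\varphi(z)$ be its conditional expectation given $z$ in the second branch. Neither depends on $S$, and

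$$|\mathbb Eg-g_0|\le10\lambda+\tfrac12|\mathbb E_{U_S}\varphi-\mathbb E_U\varphi|.$$

By Lemma 7, the right side is at most $e^{-L}$ for all but $2e^{513LM}$ sets $S$. Let the oracle answer $g_0$ whenever this is admissible, and answer exactly otherwise.

Fix the learner's random choices, and follow the run in which every answer is the reference value. This run determines at most $Q$ queries and an output $\hat\mu$. Apply Lemma 7 once more, to

$$\varphi(z)=\frac1T\sum_t\hat\mu\big(0\,|\,(z,t)\big),$$

extended by zero to profiles outside the state space. For all but $2(Q+1)e^{513LM}$ sets $S$, this run is the actual run, and $\hat\mu$ chooses $a=1-c$ at a visit with probability at most

$$\tfrac12(1-\mathbb E_U\varphi)+\tfrac12\mathbb E_{U_S}\varphi+\lambda\le\tfrac12+e^{-L}.$$

The physician makes this choice with probability at least $1-3\lambda$. The average total variation distance between the two policies at visits is thus at least $1/2-2e^{-L}$. The Pinsker and Jensen inequalities give

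$$\mathscr L(\hat\mu)\ge(1-\omega)\big(\tfrac12-2e^{-L}\big)^2>\tfrac15.$$

For the reward, a typical patient recovers with probability at most $\frac12(1-c)+\frac12\mathbf 1\{a=1-c\}+\lambda$. Hence the recovery probability at a visit is at most $1/2+e^{-L}$ under $\hat\mu$. Under $\mu^*$ it is at least $3/4-4\lambda$. The average rewards differ by at least

$$\frac{1-\omega}2\Big(\frac14-2e^{-L}\Big)>\frac1{10}.$$

Averaged over uniform $S\in\mathscr F$ and the learner's random choices, the success probability under either criterion is therefore at most $2(Q+1)e^{513LM}/|\mathscr F|$. Requiring this to be at least $1/2$ gives (7). ∎

In this example, an outcome has no effect beyond its immediate reward. The same policy is therefore optimal for a discounted, entropy-regularized physician with a suitably scaled reward. The lower bound also applies to imitating such a physician.

## VI. Conclusion

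With look-ahead features, a sample logarithmic in the number of features still suffices, but the computation changes. Under the conditions of Corollary 6, SQ learners of tolerance $e^{-L}$ have optimal query exponent of order $\min\{q,B^2/L\}$. A sparse guess followed by a convex fit attains it.

The lower bound is restricted to statistical queries, and its constant $c_\gamma$ is very small and has not been optimized. The hard chain mixes slowly, which the policy guarantee of [1] permits. We have not determined the exponent for rapidly mixing chains, for $\log M=o(L)$, or for $L$ between $\min\{B,\beta\}/33$ and $13\min\{B,\beta\}$.

## References

[1] H. Zhu, T. Xu, and I. Ch. Paschalidis, "Learning parameterized prescription policies and disease progression dynamics using Markov decision processes," in *IEEE EMBC*, 2019.

[2] M. K. Hanawal, H. Liu, H. Zhu, and I. Ch. Paschalidis, "Learning policies for Markov decision processes from data," arXiv:1701.05954, 2017.

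[3] J. Rust, "Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher," *Econometrica*, vol. 55, 1987.

[4] M. Herman, T. Gindele, J. Wagner, F. Schmitt, and W. Burgard, "Inverse reinforcement learning with simultaneous estimation of rewards and dynamics," in *AISTATS*, 2016.

[5] T. Yu et al., "MOPO: Model-based offline policy optimization," in *NeurIPS*, 2020.

[6] S. Zeng, C. Li, A. Garcia, and M. Hong, "When demonstrations meet generative world models: A maximum likelihood framework for offline inverse reinforcement learning," arXiv:2302.07457, 2023.

[7] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[8] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *ICML*, 2013.

[9] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," in *SODA*, 2017.

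[10] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," *Foundations of Computational Mathematics*, vol. 24, 2024.

[11] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *Journal of the ACM*, vol. 45, 1998.

[12] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *Journal of the ACM*, vol. 64, 2017.

[13] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[14] T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez, "Solving the multiple instance problem with axis-parallel rectangles," *Artificial Intelligence*, vol. 89, 1997.

[15] A. A. Sherstov, "Breaking the Minsky-Papert barrier for constant-depth circuits," in *STOC*, 2014.

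[16] S. Tiegel, "Improved hardness results for learning intersections of halfspaces," arXiv:2402.15995, 2024.

[17] S. Patel and S. Vempala, "Tight bounds for learning polyhedra with a margin," arXiv:2604.14614, 2026.

[18] A. Gollakota, S. Karmalkar, and A. Klivans, "The polynomial method is universal for distribution-free correlational SQ learning," arXiv:2010.11925, 2020.
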